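\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{A\arabic{hypothesis}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Wc}{\mathcal W}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

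\title{Entropic Semi-Martingale Optimal Transport:\\ Jump Limits and the Sharp Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benamou, Chazareix, Hoffmann, Loeper and Vialard approximate Semi-Martingale Optimal Transport (SMOT) with a specific relative entropy penalty by an entropic problem on Markov chains with time step $h$. They prove convergence of the values, without a rate, under a fixed bound $K$ on a normalised moment of order $p>4$ of the increments. We find the limit for every $p>2$ and every sufficiently large bound $K=K_h$, including $K=\infty$. If $K_hh^{p/2-1}\to L\in[0,\infty]$, the values converge to those of a transport problem for jump diffusions, with an explicit entropy and a budget $L$ for the $p$-th moment of the jumps. The diffusion problem is recovered for all data if and only if $L=0$. For fixed $K$ we prove the rate $h^{1/2-1/p}$ and show that it is optimal, in every dimension and for every running cost in the class considered.
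\end{abstract}

\noindent\textbf{Keywords:} Semi-Martingale Optimal Transport, Specific Relative Entropy, Jump Diffusions, Rate of Convergence.

\subsection*{Notations}
The time step is $h=1/N$ and $t_i=ih$. For a sequence, $\Delta_iX=X_{i+1}-X_i$. For a process on $[0,1]$, $\Delta_iX=X_{t_{i+1}}-X_{t_i}$ and $\hat X_i=h^{-1}\int_{t_i}^{t_{i+1}}X_t\,dt$. Sums over $i$ run from $0$ to $N-1$ unless otherwise stated.

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|_q$ for the $L^q$ norm. Symmetric matrices are ordered as quadratic forms, and $Z$ is a standard Gaussian vector in $\R^d$. The relative entropy is $\Hc$, the Wasserstein distance of order $q$ is $\Wc_q\in[0,\infty]$, and $\mathcal P_2$ is the set of laws on $\R^d$ with a finite second moment. In the argument of a functional of laws, a random variable stands for its law. The function $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

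An exponent $p>2$ is fixed throughout. The constants $C$ and $h_0$ depend only on $d$, $p$ and the data $\lambda,\Lambda,B,G,\bar a$ of Section~\ref{s:smot}. We always assume $h\le h_0$.

\tableofcontents

\section{Introduction}

SMOT \cite{TT} carries one law to another by controlling both the drift and the diffusion coefficient of a process. Relative entropy cannot regularise it directly, because changing the diffusion coefficient produces a singular law. Benamou, Chazareix, Hoffmann, Loeper and Vialard \cite{BCHLV} therefore work on a time grid and multiply the entropy by $h$. The resulting problem is accessible to a Sinkhorn algorithm. Their main result \cite[Theorem 4]{BCHLV} is that its value converges to that of SMOT penalised by Gantert's specific relative entropy \cite{Gantert}.

That theorem gives no rate. It also requires the ``kurtosis'' constraint
\begin{equation}\label{kurt}
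h\sum_i\E\big|h^{-1/2}\Delta_iX\big|^p\le K,
\end{equation}
with $p>4$ and $K$ large but fixed. The constraint has no counterpart in the continuous problem. The authors of \cite{BCHLV} suggest that it is needed to exclude jumps, but they leave it out of their algorithm. This leaves open whether it is necessary, what the limit is without it, and how fast the values converge with it.

We answer these three questions in Section~\ref{s:main}. The relevant parameter is $L=Kh^{p/2-1}$. Theorem~\ref{t:limit} identifies the limit whenever this parameter converges in $[0,\infty]$. The limit is a transport problem for jump diffusions. In its entropy, the trace term involves the total variance, while the determinant involves only the variance of the continuous part. Theorem~\ref{t:rate} bounds the distance to the diffusion problem by a multiple of $L^{1/p}$, which is of order $h^{1/2-1/p}$ in the setting of \cite{BCHLV}. Theorem~\ref{t:sharp} gives matching lower bounds. So the constraint cannot be dropped, but $K$ may grow at any rate $o(h^{1-p/2})$, and at no faster rate. The proofs are organised in Sections~\ref{s:proof} and~\ref{s:sharp}, and the lemmas are proved in the Appendix.

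The closest work is \cite{BCHLV}, together with its application to calibration \cite{BCL}. Buet-Golfouse, Despr\'es, Ren and Zhang \cite{BDRZ} derive other specific entropies for continuous martingales by Poissonisation. Transport by semi-martingales with jumps is studied in \cite{LN,HL}, where it does not arise from an entropic scheme. For control problems with a terminal cost that is linear in the law, Krylov's method of shaking the coefficients gives the order $h^{1/4}$ for piecewise constant controls \cite{JPR}; see \cite{BJKL} for rates in limit theorems under convex expectations. The quantity $L^{1/p}$ is familiar from Sakhanenko's Gaussian approximation of independent sums \cite{Sakh}. Wasserstein bounds between a martingale and a Gaussian law are given in \cite{FKS,Bonis}. Here the approximating object must instead be a controlled diffusion that obeys the same constraints as the chain and has nearly the same cost.

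Several of our tools are known. Martingale embeddings are used for central limit theorems in \cite{EMZ}. Completing a martingale by a Gaussian vector that carries its unused covariance is a classical device, see for instance \cite{CMU}. So is the replacement of small jumps by a Brownian motion \cite{AR}. Mollification of conditional moments is used in \cite{BCHLV}.

\section{Background}

\subsection{SMOT with a specific entropy cost}\label{s:smot}

Fix $0<\lambda\le\Lambda$, $B\ge0$ and a positive definite reference covariance $\bar a$. The drift and the variance are constrained to the convex set
\[
\Theta=\{(b,a):\ |b|\le B,\ \lambda I\le a\le\Lambda I\}.
\]
The data are a running cost $G$, a law $\rho_0\in\mathcal P_2$, and two marginal penalties $\Dc_0,\Dc_1:\mathcal P_2\to[0,\infty]$. The next two hypotheses are in force throughout.

\begin{hypothesis}\label{A1}
$G$ is convex and Lipschitz on $\Theta$. After adding a constant, $G\ge0$.
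\end{hypothesis}

\begin{hypothesis}\label{A2}
There is $\kappa\ge1$ such that $\Dc_1(\mu)\le\Dc_1(\mu')+\kappa\Wc_p(\mu,\mu')$ for all $\mu,\mu'$. Moreover $\Dc_0(\mu)+\Dc_1(\mu)+\Hc(\mu|\rho_0)<\infty$ for some $\mu$.
\end{hypothesis}

The model case is $\Dc_1=\kappa\Wc_2(\cdot,\rho_1)$. The penalties need not be convex, and $\Dc_0$ may be the hard constraint $\iota_{\{\rho_0\}}$. For $0\le c\le a$ set
\begin{equation}\label{ell}
S(a,c)=\tr(\bar a^{-1}a)-d-\log\det(\bar a^{-1}c),\qquad
\ell(b,a,c)=G(b,a)+\tfrac12S(a,c).
\end{equation}
Both functions take values in $[0,\infty]$, are jointly convex, and are nonincreasing in $c$. The function $\ell(b,a):=\ell(b,a,a)$ is bounded on $\Theta$, and $\frac12S(a,a)$ is the integrand of the specific relative entropy. The continuous problem of \cite{BCHLV} is
\begin{equation}\label{V0}
\inf\Big\{\E\int_0^1\ell(b_t,a_t)\,dt+\Dc_0(X_0)+\Dc_1(X_1)\Big\},
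\end{equation}
over continuous semi-martingales with characteristics $(b_t,a_t)\in\Theta$.\footnote{The factor $\frac12$ in \eqref{ell} is that of \cite[(6) and (10)]{BCHLV}. It is missing from \cite[(11)]{BCHLV}.} The infimum is the same for the canonical filtration and for arbitrary filtrations, by projection and Jensen's inequality \cite[Proposition 3.11]{TT}.

\subsection{The time-discrete problem}\label{s:disc}

A \emph{chain} is a square integrable sequence $(X_i)_{0\le i\le N}$, adapted to a filtration $(\Gc_i)$, such that
\[
b_i=h^{-1}\E[\Delta_iX\,|\,\Gc_i],\qquad a_i=h^{-1}\E[\Delta_iX\,\Delta_iX^\top\,|\,\Gc_i]
\]
satisfy $(b_i,a_i)\in\Theta$. Let $H_i$ be the entropy of the conditional law of $\Delta_iX$ given $\Gc_i$, relative to $\Nc(0,h\bar a)$. Define
\begin{gather*}
\Cc^h(X)=h\sum_i\E[G(b_i,a_i)+H_i],\qquad \Kc^h(X)=\sum_i\E|\Delta_iX|^p,\\
\Ic^h(X)=\Cc^h(X)+h\Hc(X_0|\rho_0)+\Dc_0(X_0)+\Dc_1(X_N),
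\end{gather*}
and
\[
V^h(L)=\inf\{\Ic^h(X):\ \Kc^h(X)\le L\}.
\]

Replacing $X$ by the Markov chain with the same laws of consecutive pairs preserves $\Kc^h$ and the marginals. By convexity it does not increase $\Cc^h$. We may therefore restrict the infimum to Markov chains. For a Markov chain with law $\P^h$, the entropy terms add up to $h\Hc(\P^h|\overline\P^h)$, where $\overline\P^h$ is the law of the random walk with steps $\Nc(0,h\bar a)$ started from $\rho_0$. The problem of \cite{BCHLV} also reduces to Markov chains, so $V^h(Kh^{p/2-1})$ is its value under \eqref{kurt}.

Centred Gaussian laws maximise differential entropy for a given matrix of second moments. Hence, as in \cite[Proposition 2]{BCHLV},
\begin{equation}\label{maxent}
H_i\ge\tfrac12S(a_i,a_i).
\end{equation}
The bound $K$ must leave room for Gaussian steps. We put
\[
K_0=2\Lambda^{p/2}\,\E|Z|^p,\qquad \underline L_h=K_0h^{p/2-1},
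\]
and only consider $K\ge K_0$, that is, $L\ge\underline L_h$.

\section{Entropic Semi-Martingale Optimal Transport with jumps}

\subsection{Formulation and main results}\label{s:main}

An \emph{admissible process} is a semi-martingale
\[
X_t=X_0+\int_0^tb_s\,ds+M_t+J_t,\qquad X_0\in L^2,\quad M_0=J_0=0,
\]
on some filtered probability space, with the following properties. The martingale $M$ is continuous, with $\langle M\rangle_t=\int_0^tc_s\,ds$. The martingale $J$ is purely discontinuous, and its jump measure has compensator $\nu_t(dz)\,dt$. Finally $(b_t,a_t)\in\Theta$, where
\[
a_t=c_t+\int zz^\top\nu_t(dz)
\]
is the total variance. Define
\begin{gather*}
\Cc^0(X)=\E\int_0^1\ell(b_t,a_t,c_t)\,dt,\qquad \Kc^0(X)=\E\int_0^1\!\!\int|z|^p\,\nu_t(dz)\,dt,\\
\Ic^0(X)=\Cc^0(X)+\Dc_0(X_0)+\Dc_1(X_1),
\end{gather*}
and, for $L\in[0,\infty]$,
\[
V(L)=\inf\{\Ic^0(X):\ \Kc^0(X)\le L\}.
\]
Thus $V(0)$ is the value of \eqref{V0}.

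The discrete cost contains the static term $h\Hc(X_0|\rho_0)$, which forces the initial law to be absolutely continuous with respect to $\rho_0$. We record its effect separately:
\[
\eta_L(h)=\inf\{\Ic^0(X)+h\Hc(X_0|\rho_0):\ \Kc^0(X)\le L\}-V(L)\ \ge0.
\]

\begin{example}\label{ex}
This term is harmless in the following cases.
\begin{itemize}
\item[a)] If $\Dc_0=\iota_{\{\rho_0\}}$, then $\eta_L=0$.
\item[b)] If $\Dc_0,\Dc_1$ are $\Wc_2$-Lipschitz and $\rho_0$ has full support, then $\eta_L(h)\to0$.
\item[c)] If $\Dc_0=\Wc_2(\cdot,\rho_0)$ and $\rho_0$ dominates a positive multiple of a nondegenerate Gaussian law, then $\eta_L(h)=O(h\log(1/h))$.
\end{itemize}
Indeed, we can change $X_0$ to a coupled variable $X_0'$ by passing to $X-X_0+X_0'$, which has the same characteristics. For b), laws with a bounded density with respect to $\rho_0$ are $\Wc_2$-dense. For c), nearly optimal initial laws have bounded second moments, and $X_0'=X_0+hZ$ has entropy $O(\log(1/h))$.
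\end{example}

\begin{theorem}[The limit for an arbitrary moment bound]\label{t:limit}
Assume that $\Dc_1$ is $\kappa$-Lipschitz for $\Wc_2$.
\begin{itemize}
\item[i)] Suppose that $\eta_{L'}(h)\to0$ for every $L'$. If $L_h\ge\underline L_h$ and $L_h\to L\in[0,\infty]$, then
\[
\lim_{h\searrow0}V^h(L_h)=V(L).
\]
\item[ii)] For the scheme with no moment constraint,
\[
-C\kappa\,h^{1/5}\log(1/h)\le V^h(\infty)-V(\infty)-\eta_\infty(h)\le C\kappa\sqrt h.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Rate of convergence to the diffusion problem]\label{t:rate}
For every $L\ge\underline L_h$,
\[
-C\kappa\,L^{1/p}\le V^h(L)-V(0)-\eta_0(h)\le C\kappa\sqrt h .
\]
In particular, under \eqref{kurt} with fixed $K\ge K_0$, the values converge to $V(0)$ if and only if $\eta_0(h)\to0$. In cases a) and c) of Example~\ref{ex} the error is $O(h^{1/2-1/p})$.
\end{theorem}

\begin{theorem}[Optimality]\label{t:sharp}
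Let $G$ and $\rho_0$ be arbitrary, and let $\Dc_0=\iota_{\{\rho_0\}}$.
\begin{itemize}
\item[i)] For each $h$ and $L\in[\underline L_h,1]$ there is $\rho_1\in\mathcal P_2$ such that, with $\Dc_1=\Wc_2(\cdot,\rho_1)$,
\[
V(0)-V^h(L)\ge L^{1/p}/C.
\]
For each $L\in(0,1]$ there is likewise a $\rho_1$ with $V(0)-V(L)\ge L^{1/p}/C$.
\item[ii)] Let $K_0\le K<\infty$ and $0<e(h)=o(h^{1/2-1/p})$. There is a bounded $1$-Lipschitz function $\varphi\ge0$, independent of $h$, such that, with $\Dc_1(\mu)=\int\varphi\,d\mu$,
\[
\limsup_{h\searrow0}\frac{V(0)-V^h(Kh^{p/2-1})}{e(h)}=\infty,
\qquad\text{and}\qquad V(L)<V(0)\ \text{ for all }L>0.
\]
\end{itemize}
\end{theorem}

With a hard initial constraint and $K_h\ge K_0$, the scheme therefore converges to \eqref{V0} for all Lipschitz terminal penalties exactly when $K_h=o(h^{1-p/2})$. The estimates also give access to the problem with two hard marginal constraints.

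\begin{corollary}\label{c:hard}
Let $\rho_1\in\mathcal P_2$, $\Dc_0=\iota_{\{\rho_0\}}$ and $\Dc_1=\kappa_h\Wc_2(\cdot,\rho_1)$, with $\kappa_h\to\infty$ and $\kappa_h\sqrt h\to0$. If $\underline L_h\le L_h\to0$, then
\[
V^h(L_h)\longrightarrow\inf\{\Cc^0(X):\ X\text{ continuous and admissible},\ X_0\sim\rho_0,\ X_1\sim\rho_1\}\in[0,\infty].
\]
\end{corollary}

\begin{remark}
In \cite{BCHLV} the penalties are only assumed Lipschitz on their domain, and the example given there adds the cap $\int|x|^4d\mu<R$ to $\Wc_2$. Such a cap can be handled when $p\ge4$, provided some continuous $X^*$ has $\Ic^0(X^*)+\Hc(X_0^*|\rho_0)<\infty$. Lemmas~\ref{l:up} and~\ref{l:diff} below preserve the initial law and move the terminal law by $O(L^{1/p})$ in $\Wc_4$. For small $L$, mixing with $X^*$, or with its chain, with weight $O(L^{1/p})$ restores the cap. The mixture costs $O(L^{1/p})$ for convex penalties. It costs $O(L^{1/(2p)})$ for $\Wc_2$, whose square is convex. These constants depend on $X^*$ and $R$.
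\end{remark}

\begin{remark}
Like \cite[Theorem 4]{BCHLV}, the results concern values and keep the bounds $(b,a)\in\Theta$. We do not claim that $V(\infty)$ is attained, or that the exponent $1/5$ in Theorem~\ref{t:limit} is optimal.
\end{remark}

\subsection{Convergence of the time discretisation}\label{s:proof}

The proofs rest on three constructions that pass between processes and chains. Each one preserves the initial law.

\begin{lemma}[From processes to chains]\label{l:up}
Let $X$ be admissible with $\Cc^0(X)<\infty$. There are chains $Y^h$ with $Y_0^h\sim X_0$ and
\[
\Cc^h(Y^h)\le\Cc^0(X)+Ch,\qquad \Wc_2(Y^h_N,X_1)\le C\sqrt h,\qquad \limsup_{h\searrow0}\Kc^h(Y^h)\le\Kc^0(X).
\]
If $X$ is continuous, then also $\Wc_p(Y_N^h,X_1)\le C\sqrt h$ and $\Kc^h(Y^h)\le\frac34\underline L_h$.
\end{lemma}
\begin{proof} Appendix~\ref{a:up}. \end{proof}

\begin{lemma}[From chains to diffusions]\label{l:diff}
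Let $X$ be a Markov chain with $\Kc^h(X)\le L<\infty$. There is a continuous admissible $Y$ with $Y_0\sim X_0$ and
\[
\Cc^0(Y)\le\Cc^h(X)+CL^{1/p},\qquad \Wc_p(Y_1,X_N)\le CL^{1/p}.
\]
\end{lemma}
\begin{proof} Appendix~\ref{a:diff}. \end{proof}

\begin{lemma}[From chains to jump diffusions]\label{l:jump}
Let $X$ be a Markov chain with $\Cc^h(X)<\infty$, and let $\delta=h^{1/5}$. There is an admissible $Y$ with $Y_0\sim X_0$, $\Kc^0(Y)\le\Kc^h(X)$ and
\[
\Cc^0(Y)\le(1+C\delta)\,\Cc^h(X)+C\delta\log(1/\delta),\qquad \Wc_2(Y_1,X_N)\le C\delta.
\]
\end{lemma}
\begin{proof} Appendix~\ref{a:jump}. \end{proof}

\begin{lemma}[Dependence on the budget]\label{l:cont}
If $\Dc_1$ is $\Wc_2$-Lipschitz, then $V$ is continuous on $(0,\infty]$.
\end{lemma}
\begin{proof} Appendix~\ref{a:cont}. \end{proof}

\noindent\textbf{Proof of Theorems~\ref{t:limit} and~\ref{t:rate} and of Corollary~\ref{c:hard}.}

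\smallskip\noindent\textbf{Step 1: the rate.}
For a continuous admissible $X$, Lemma~\ref{l:up} gives a chain that is feasible for $V^h(L)$ and satisfies
\[
\Ic^h(Y^h)\le\Ic^0(X)+h\Hc(X_0|\rho_0)+C\kappa\sqrt h.
\]
For a feasible Markov chain $X$, Lemma~\ref{l:diff} gives a continuous $Y$ with
\[
\Ic^0(Y)+h\Hc(Y_0|\rho_0)\le\Ic^h(X)+C\kappa L^{1/p}.
\]
Taking infima proves Theorem~\ref{t:rate}. It also proves Theorem~\ref{t:limit} i) for $L=0$.

\smallskip\noindent\textbf{Step 2: the lower bound with jumps.}
Let $\Dc_1$ be $\kappa$-Lipschitz for $\Wc_2$, and let $L\ge\underline L_h$. Compare a chain with the random walk that has the same initial law and steps $\Nc(0,h\lambda I)$. The walk is feasible and has running cost $\ell(0,\lambda I)$. The two terminal laws are within $\Wc_2$-distance $C$ of each other. Hence only chains with $\Cc^h\le C\kappa$ matter in $V^h(L)$, and Lemma~\ref{l:jump} yields
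\begin{equation}\label{lowjump}
V^h(L)\ge V(L)+\eta_L(h)-C\kappa h^{1/5}\log(1/h).
\end{equation}
This is the lower bound in Theorem~\ref{t:limit} ii). With Lemma~\ref{l:cont}, it gives $\liminf V^h(L_h)\ge V(L)$ when $L_h\to L>0$.

\smallskip\noindent\textbf{Step 3: the upper bound with jumps.}
The upper bound in Theorem~\ref{t:limit} ii) follows from Lemma~\ref{l:up} as in Step 1. For i), let $0<L'<L$ and $\ee>0$. Since $\eta_{L'}(h)\to0$, there is an admissible $X$ with $\Kc^0(X)\le L'$, $\Hc(X_0|\rho_0)<\infty$ and $\Ic^0(X)\le V(L')+\ee$. Its chains $Y^h$ satisfy $\Kc^h(Y^h)\le L_h$ for small $h$. Thus $\limsup V^h(L_h)\le V(L')+\ee$. We let $\ee\to0$ and $L'\nearrow L$, and use Lemma~\ref{l:cont}.

\smallskip\noindent\textbf{Step 4: hard marginals.}
Let $v(\rho_1)$ be the infimum in Corollary~\ref{c:hard}. Lemma~\ref{l:up} gives $V^h(L_h)\le v(\rho_1)+C\kappa_h\sqrt h$. Conversely, take a subsequence along which the values are bounded, and Markov chains $X^h$ that are optimal up to $h$. Then $\Wc_2(X_N^h,\rho_1)\to0$. Lemma~\ref{l:diff} gives laws $\mu^h\to\rho_1$ with $v(\mu^h)\le V^h(L_h)+o(1)$. For a continuous convex cost on a compact convex set of characteristics, $v$ is lower semicontinuous under weak convergence \cite[Lemma 3.13]{TT}. Hence $v(\rho_1)\le\liminf V^h(L_h)$. \qed

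\section{Optimality of the rate and of the threshold}\label{s:sharp}

A uniformly elliptic diffusion cannot concentrate near the lattice $\ee\Z^d$. A chain can, by jumping to it during a final period of length $O(\ee^2)$. This uses $O(\ee^p)$ of the budget and gains order $\ee$. To make this precise, let
\[
\varphi_\ee(x)=\frac\ee\pi\sin^2\Big(\frac{\pi x^1}\ee\Big),
\]
where $x^1$ is the first coordinate. This function is $1$-Lipschitz and vanishes on $\ee\Z^d$. It satisfies $0\le\varphi_\ee\le\ee$ and $|D^2\varphi_\ee|\le2\pi/\ee$.

\begin{lemma}[Concentration on a lattice]\label{l:lat}
There are $\delta_0,\ee_0\in(0,1)$, with the same dependence as $C$, such that the following holds for $0<\ee\le\ee_0$.
\begin{itemize}
\item[i)] Every continuous admissible $X$ satisfies $\E\varphi_\ee(X_1)\ge\delta_0\ee$.
\item[ii)] If $\lambda h\le\ee^2$, then for every chain $Y$ there is a chain $Y'$ with $Y_0'=Y_0$,
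\[
\|\dist(Y'_N,\ee\Z^d)\|_2\le\tfrac12\delta_0\ee,\qquad \Cc^h(Y')\le\Cc^h(Y)+C\ee^2,\qquad \Kc^h(Y')\le\Kc^h(Y)+C\ee^p,
\]
and $|\E\psi(Y_N')-\E\psi(Y_N)|\le C\ee^2(\|\nabla\psi\|_\infty+\|D^2\psi\|_\infty)$ for all $\psi\in C_b^2$.
\end{itemize}
\end{lemma}
\begin{proof} Appendix~\ref{a:lat}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
i) Let $\ee=\delta_1L^{1/p}$, where the constant $\delta_1\le\ee_0$ is so small that the term $C\ee^p$ in Lemma~\ref{l:lat} is at most $L/4$. Since $L\ge\underline L_h$, we have $\lambda h\le\ee^2$ for $h\le h_0$.

Start from the diffusion with initial law $\rho_0$ and constant characteristics that minimise $\ell$ on $\Theta$. Apply Lemma~\ref{l:up} and then Lemma~\ref{l:lat} ii). The resulting chain has $\Kc^h(Y')\le L$. Let $\rho_1$ be the law of a lattice point nearest to $Y_N'$. Then
\[
V^h(L)\le\min_\Theta\ell+C\ee^2+\tfrac12\delta_0\ee,\qquad V(0)\ge\min_\Theta\ell+\delta_0\ee.
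\]
The second bound holds because $\Wc_2(X_1,\rho_1)\ge\E\varphi_\ee(X_1)$. Taking $\delta_1$ small proves the first claim. For the second, fix $L$, take $h$ small and use \eqref{lowjump}, whose constant does not depend on $\rho_1$.

ii) Choose meshes $h_k\searrow0$, $k\ge1$, and put $\ee_k=\delta_1K^{1/p}h_k^{1/2-1/p}$. We let $h_k$ decrease so fast that
\[
\max\big\{\sqrt{h_k}/\ee_k,\ \ee_k/\ee_{k-1},\ e(h_k)/\ee_k\big\}\le4^{-k}.
\]
Set $\varphi=\sum_{k\ge1}2^{-k}\varphi_{\ee_k}$. Let $k$ be large, $h\le h_k$ and $L\ge Kh_k^{p/2-1}$. Given a continuous admissible $X$ with $X_0\sim\rho_0$, apply Lemma~\ref{l:up} and then Lemma~\ref{l:lat} ii) with $\ee=\ee_k$. Again $\Kc^h(Y')\le L$.

In passing from $X$ to $Y'$, the running cost and the terms of $\varphi$ with index below $k$ increase by at most $C\sqrt{h_k}+C\ee_k^2/\ee_{k-1}$. The terms with index above $k$ increase by at most $\ee_{k+1}$. The total of these increases is at most $C4^{-k}\ee_k$. The $k$-th term decreases by at least $2^{-k-1}\delta_0\ee_k$. Therefore, for large $k$,
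\[
V^h(L)\le V(0)-2^{-k-2}\delta_0\ee_k .
\]
Taking $h=h_k$ and $L=Kh_k^{p/2-1}$ gives the first claim. For the second, fix $L>0$, choose $k$ large, and let $h\to0$ using Theorem~\ref{t:limit}.
\end{proof}

\section{Appendix}

\subsection{Tools}

Besides standard stochastic calculus, we use two published results.

\emph{The Burkholder--Rosenthal inequality} \cite{Burk}. Let $q\ge2$, and let $d_i$ be martingale differences in a Euclidean space. Write $\E_i$ for the conditional expectation given the past of $d_i$. Then
\begin{equation}\label{ros}
\E\max_k\Big|\sum_{i<k}d_i\Big|^q\le C_q\,\E\Big(\sum_i\E_i|d_i|^2\Big)^{q/2}+C_q\sum_i\E|d_i|^q.
\end{equation}

\emph{The superposition principle} \cite{RXZ}, for bounded coefficients. Let $b$, $c\ge0$ and $\nu$ be Borel in $(t,y)$, with $|b|+|c|+\int|z|^2\nu(dz)$ bounded, and let
\[
\mathcal L_t\psi(y)=b\cdot\nabla\psi(y)+\tfrac12\tr(cD^2\psi(y))+\int\big(\psi(y+z)-\psi(y)-z\cdot\nabla\psi(y)\big)\nu(dz).
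\]
Suppose that a weakly continuous curve of probability measures satisfies $\mu_t(\psi)=\mu_0(\psi)+\int_0^t\mu_s(\mathcal L_s\psi)\,ds$ for all $\psi\in C_c^2$. Then the martingale problem for $\mathcal L$ has a c\`adl\`ag solution with marginals $\mu_t$. This solution is a semi-martingale with drift $b$, continuous covariance $c$ and jump kernel $\nu$ \cite[Theorem II.2.42]{JS}.

We also need the elementary bound
\begin{equation}\label{sqrt}
|\alpha^{1/2}-\gamma^{1/2}|\le\lambda^{-1/2}|\alpha-\gamma|\qquad(\alpha\ge\lambda I,\ \gamma\ge0).
\end{equation}
To see it, put $D=\alpha^{1/2}-\gamma^{1/2}$ and take the scalar product of $\alpha^{1/2}D+D\gamma^{1/2}=\alpha-\gamma$ with $D$.

The next lemma replaces the increments of a continuous martingale by fresh Gaussian steps. The increments are drawn from a Gaussian reservoir, and the fresh steps refill it.

\begin{lemma}[Gaussian reservoir]\label{l:res}
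Let $M$ be a continuous $(\Fc_t)$-martingale with $M_0=0$. Let $\Gamma$ be a constant and $\gamma$ a measurable process with $0\le\gamma_t\le\Gamma I$. Assume that $\int_0^t\gamma$ is adapted and that $\langle M\rangle_t\le\int_0^t\gamma$ for all $t$. For $0\le i\le N$, let $\omega_i$ be an $\Fc_{t_i}$-measurable random vector whose coordinates include $M_{t_i}$, $\langle M\rangle_{t_i}$, $\int_0^{t_i}\gamma$ and, if $i\geq1$, $\omega_{i-1}$.

Then some probability space carries a copy of $(\omega_i)$ and standard Gaussian vectors $Z_0,\dots,Z_N$ with the following properties, where $\Gc_i=\sigma(\omega_i,Z_0,\dots,Z_i)$.
\begin{itemize}
\item[i)] $Z_i$ is independent of $(\omega_i,Z_0,\dots,Z_{i-1})$.
\item[ii)] Given $\omega_N$, the vector $\sqrt{\Gamma h}\,Z_0+\sum_i(h\hat\gamma_i)^{1/2}Z_{i+1}-M_1$ is centred Gaussian with covariance $\Gamma hI+\int_0^1\gamma-\langle M\rangle_1$.
\item[iii)] Suppose that, on the original space, $\phi(\omega_{i+1})$ is the increment over $[t_i,t_{i+1}]$ of a purely discontinuous martingale. Then $\E[\phi(\omega_{i+1})\,|\,\Gc_i]=0$.
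\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma_i=\Gamma hI+\int_0^{t_i}\gamma$, so that $\Sigma_i\ge\langle M\rangle_{t_{i+1}}$. On the original space, enlarged by an independent $Z$, set
\[
\widetilde R_i=\Delta_iM+(\Sigma_i-\langle M\rangle_{t_{i+1}})^{1/2}Z .
\]
For $u\in\R^d$, the process
\[
e_t=\exp\big(\mathrm i\,u\cdot(M_t-M_{t_i})+\tfrac12u^\top(\langle M\rangle_t-\langle M\rangle_{t_i})u\big),\qquad t\ge t_i,
\]
is a bounded continuous martingale. For any integrable $\Fc_{t_{i+1}}$-measurable $\phi$, integrating out $Z$ gives
\[
\E[\phi\,e^{\mathrm iu\cdot\widetilde R_i}\,|\,\Fc_{t_i}]
=e^{-\frac12u^\top(\Sigma_i-\langle M\rangle_{t_i})u}\ \E[\phi\,e_{t_{i+1}}\,|\,\Fc_{t_i}].
\]
With $\phi=1$, this shows that $\widetilde R_i\sim\Nc(0,\Sigma_i-\langle M\rangle_{t_i})$ given $\omega_i$. With $\phi$ as in iii), the right side vanishes, because the product of a purely discontinuous martingale and a bounded continuous martingale is a martingale. Hence
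\begin{equation}\label{orth}
\E[\phi(\omega_{i+1})\,|\,\omega_i,\widetilde R_i]=0 .
\end{equation}

We now build the copy by induction. Draw $\omega_0$ and an independent $Z_0$. At stage $i$ put
\[
R_i=\sqrt{\Gamma h}\,Z_0+\sum_{j<i}(h\hat\gamma_j)^{1/2}Z_{j+1}-M_{t_i},
\]
and assume that $R_i\sim\Nc(0,\Sigma_i-\langle M\rangle_{t_i})$ given $\omega_i$. This holds for $i=0$. It means that $(\omega_i,R_i)$ has the law of $(\omega_i,\widetilde R_i)$.

Using fresh randomness, draw $\omega_{i+1}$ from its original conditional law given $(\omega_i,\widetilde R_i)$, evaluated at $(\omega_i,R_i)$. Then draw $Z_{i+1}$ independently of everything so far. This gives i), and \eqref{orth} gives iii). Moreover $(\omega_{i+1},R_i)$ has the law of $(\omega_{i+1},\widetilde R_i)$. So $R_i-\Delta_iM\sim\Nc(0,\Sigma_i-\langle M\rangle_{t_{i+1}})$ given $\omega_{i+1}$. Adding $(h\hat\gamma_i)^{1/2}Z_{i+1}$ yields the induction hypothesis at stage $i+1$. At stage $N$ it is ii).
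\end{proof}

\subsection{Proof of Lemma~\ref{l:up} [From processes to chains]}\label{a:up}

\textbf{Construction.}
Apply Lemma~\ref{l:res} to $M$ with $\gamma=c$ and $\Gamma=\Lambda$. Include $X_0$ in $\omega_0$, and include $\hat b_i,\hat a_i,\Delta_iJ$ in $\omega_{i+1}$. On the new space set
\[
\xi_i=\Delta_iJ+(h\hat c_i)^{1/2}Z_{i+1},\qquad (b_i,a_i)=\E[(\hat b_i,\hat a_i)\,|\,\Gc_i]\in\Theta.
\]
Both $\Delta_iJ$ and $\Delta_iJ\Delta_iJ^\top-h(\hat a_i-\hat c_i)$ are increments of purely discontinuous martingales. For the second, integration by parts expresses it through stochastic integrals against $J$ and the increment of $[J]-\langle J\rangle$. Parts i) and iii) of Lemma~\ref{l:res} therefore give
\[
\E[\xi_i|\Gc_i]=0,\qquad \E[\xi_i\xi_i^\top|\Gc_i]=ha_i .
\]
Let $P_i=(a_i-hb_ib_i^\top)^{1/2}a_i^{-1/2}$, so that $|P_i-I|\le Ch$ by \eqref{sqrt}. Define
\[
Y_0=X_0,\qquad \Delta_iY=hb_i+P_i\xi_i .
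\]
Then $Y$ is a chain for $(\Gc_i)$, and its coefficients are exactly $(b_i,a_i)$.

\smallskip\noindent\textbf{Terminal law.}
We have
\[
Y_N-X_1=h\sum_i(b_i-\hat b_i)+\sum_i(P_i-I)\xi_i+\Big(\sum_i(h\hat c_i)^{1/2}Z_{i+1}-M_1\Big).
\]
The first two sums are martingales, with $L^2$ norms at most $C\sqrt h$ and $Ch$. When $J=0$, the same bounds hold in $L^p$ by \eqref{ros}. By Lemma~\ref{l:res} ii), the last term is a difference of two vectors with law $\Nc(0,\Lambda hI)$. This proves both Wasserstein bounds.

\smallskip\noindent\textbf{Cost.}
Given $\Gc_i$ and $\omega_{i+1}$, the step $\Delta_iY$ is Gaussian with covariance $hP_i\hat c_iP_i^\top$. Convexity of the relative entropy and its formula for Gaussian laws give
\[
H_i\le\tfrac12\E\big[\tr(\bar a^{-1}a_i)-d-\log\det(\bar a^{-1}P_i\hat c_iP_i^\top)\,\big|\,\Gc_i\big]
\le\tfrac12\E[S(\hat a_i,\hat c_i)\,|\,\Gc_i]+Ch .
\]
By Jensen's inequality,
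\[
\Cc^h(Y)\le h\sum_i\E\,\ell(\hat b_i,\hat a_i,\hat c_i)+Ch\le\Cc^0(X)+Ch .
\]

\smallskip\noindent\textbf{Moments.}
If $J=0$, then $\|\Delta_iY\|_p\le hB+(1+Ch)\sqrt{\Lambda h}\,\|Z\|_p$. Hence $\Kc^h(Y)\le\frac34\underline L_h$ for $h\le h_0$.

In general we may assume $\Kc^0(X)<\infty$. Then $\sup_t|J_t|\in L^p$ by Kunita's inequality. Fix $\ee\in(0,1)$. For all $x,z$,
\[
|x+z|^p-|x|^p-p|x|^{p-2}x\cdot z\le(1+\ee)|z|^p+C_\ee|x|^{p-2}|z|^2 .
\]
This is immediate when $|x|/|z|$ is small enough, and follows from Taylor's formula otherwise. Put $m_i=\E|\Delta_iJ|^p$ and $n_i=\E\int_{t_i}^{t_{i+1}}\!\int|z|^p\nu_t(dz)\,dt$. We have $\int|z|^2\nu_t(dz)\le d\Lambda$, and $\E|J_t-J_{t_i}|^{p-2}\le m_i^{1-2/p}$ on $[t_i,t_{i+1}]$. It\^o's formula and Young's inequality give
\[
m_i\le(1+\ee)n_i+C_\ee h\,m_i^{1-2/p}\le(1+\ee)n_i+\ee m_i+C_\ee' h^{p/2}.
\]
For small $h$ we also have $\E|\Delta_iY|^p\le(1+\ee)m_i+C_\ee h^{p/2}$. Summing over $i$,
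\[
\Kc^h(Y)\le\frac{(1+\ee)^2}{1-\ee}\,\Kc^0(X)+C_\ee''h^{p/2-1}.
\]
We let $h\to0$ and then $\ee\to0$. \qed

\subsection{Proof of Lemma~\ref{l:diff} [From chains to diffusions]}\label{a:diff}

We embed the chain in a continuous martingale, whose bracket fluctuates around the integral of the prescribed variance. Each fluctuation is then repaid evenly over the remaining time. A change of clock keeps the covariance of the reservoir nonnegative.

\smallskip\noindent\textbf{Step 1: embedding.}
Put $r=p/2>1$ and $s_i=1-t_i$. Since $\E|\Delta_iX|^p\ge(\lambda h)^r$, we have $Nh^r\le CL$. Realise $X_{i+1}$ as a Borel function of $X_i$ and $\Delta_iW$, where $W$ is a Brownian motion independent of $X_0$. Let $(\Fc_t)$ be the augmented filtration of $(X_0,W)$, let $\E_i=\E[\,\cdot\,|\Fc_{t_i}]$, and set
\[
M_t=\E\Big[\sum_i(\Delta_iX-hb_i)\,\Big|\,\Fc_t\Big].
\]
By martingale representation, $M$ is continuous and $\langle M\rangle$ is absolutely continuous. We have $\Delta_iM=\Delta_iX-hb_i$ and $\E_i\Delta_i\langle M\rangle=hv_i$, where
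\[
v_i=a_i-hb_ib_i^\top\ge\tfrac\lambda2I .
\]
Let $m_i=\E_i(h+\tr\Delta_i\langle M\rangle)^r$. The Burkholder--Davis--Gundy (BDG) and Doob inequalities give
\begin{equation}\label{budget}
\sum_i\E m_i\le CL .
\end{equation}
Extend $b,a,v$ to $[0,1)$ as step functions. For $t\le1-h$ define
\[
U_t=\int_0^t\frac{d\langle M\rangle_u-v_u\,du}{1-u},\qquad U_t^*=\max_{u\le t}|U_u|.
\]
Finally set
\[
f_j=\min(1,U^*_{t_j}),\qquad \Ec=h+h\sum_{j=1}^{N-1}f_j^2\le1 .
\]
All errors will be controlled by $\Ec$. In Steps 2 and 3 we prove
\begin{equation}\label{key}
\E\,\Ec^r\le CL .
\end{equation}

\smallskip\noindent\textbf{Step 2: a weighted maximal inequality.}
Let $q=\max(r,2r-2)$. We claim that, for $1\le j\le N-1$,
\begin{equation}\label{max}
\E f_j^q\le C\,\E\Phi_j,\qquad\text{where }\ \Phi_j=s_j^{1-r}\sum_{i<j}\frac{m_i}{s_{i+1}} .
\end{equation}
For $i<j$ let $\chi_i=\max_{t_i\le t\le t_{i+1}}|U_t-U_{t_i}|$. Then $\chi_i\le C(h+\tr\Delta_i\langle M\rangle)/s_{i+1}$, and so
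\begin{equation}\label{chi}
\E_i\chi_i\le\frac{Ch}{s_{i+1}},\qquad \E_i\chi_i^r\le\frac{Cm_i}{s_{i+1}^r},\qquad \sum_{i<j}\E_i\chi_i^r\le C\Phi_j .
\end{equation}
Replacing the weight $1/(1-u)$ by $1/s_i$ would make $\Delta_iU$ conditionally centred. Hence $|\E_i\Delta_iU|\le Ch(s_{i+1}^{-1}-s_i^{-1})$.

Let $\zeta_i=\Delta_iU\,\one_{\chi_i\le1}$ and $d_i=\zeta_i-\E_i\zeta_i$. Since $|\E_i\zeta_i|\le|\E_i\Delta_iU|+\E_i\chi_i^r$, we get
\[
f_j\le\min\Big(1,\max_{i<j}\chi_i\Big)+\min\Big(1,\sum_{i<j}\E_i\chi_i^r\Big)+\frac{Ch}{s_j}+\max_{k\le j}\Big|\sum_{i<k}d_i\Big| .
\]
Because $q\ge r>1$, the $q$-th moments of the first two terms are at most $\sum_{i<j}\E\chi_i^r\le C\E\Phi_j$. For the third term, $(h/s_j)^q\le(h/s_j)^r\le m_{j-1}s_j^{-r}\le\Phi_j$.

It remains to treat the martingale term. If $r\le2$, then $q=r$, and BDG bounds its $q$-th moment by $C\sum_{i<j}\E|d_i|^r\le C\E\Phi_j$. If $r>2$ we use \eqref{ros}. The second term there is at most $C\E\Phi_j$, because $|\zeta_i|^q\le\chi_i^r$. For the first term, interpolation in \eqref{chi} gives
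\[
\E_i|d_i|^2\le\E_i\chi_i^2\le Ch^{\frac{r-2}{r-1}}\,m_i^{\frac1{r-1}}\,s_{i+1}^{-2}.
\]
Put $\vartheta=\frac{r-1}{r-2}>1$, and note that $q/2=r-1$. By H\"older's inequality,
\[
\Big(\sum_{i<j}\E_i|d_i|^2\Big)^{r-1}\le C\Big(\sum_{i<j}\frac{m_i}{s_{i+1}}\Big)\Big(\sum_{i<j}h\,s_{i+1}^{-1-\vartheta}\Big)^{r-2}\le C\Phi_j ,
\]
since the last sum is at most $2s_j^{-\vartheta}$. This proves \eqref{max}.

\smallskip\noindent\textbf{Step 3: proof of \eqref{key}.}
Let $\Xi=h\sum_{j=1}^{N-1}s_j^{r-1}f_j^q$. There are $s_{i+1}/h$ indices $j$ with $i<j\le N-1$. Thus \eqref{max} and \eqref{budget} give $\E\Xi\le CL$.

Put $y=h+\Xi^{1/r}$. The indices with $s_j\le y$ contribute at most $y$ to $h\sum_jf_j^2$. Now let $s_j>y$. If $r\le2$, then $f_j^2\le(s_j/y)^{r-1}f_j^q$. If $r>2$, then
\[
f_j^2\le(y/s_j)^\vartheta+(s_j/y)^{r-1}f_j^q,
\]
because $f_j^2>(y/s_j)^\vartheta$ implies $f_j^{q-2}>(y/s_j)^{r-1}$. In both cases, summation gives $\Ec\le Cy+y^{1-r}\Xi\le Cy$. Hence $\E\Ec^r\le C(h^r+\E\Xi)\le CL$.

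\smallskip\noindent\textbf{Step 4: the change of clock.}
Let $w_t=U_t^*/\lambda$, which is nondecreasing and absolutely continuous. Let $\tau$ be the first time at which $w=1/4$, or $1-h$ if there is no such time. By the definition of $\Ec$,
\begin{equation}\label{tau}
(1-\tau)+\int_0^\tau w_t^2\,dt\le C\Ec .
\end{equation}
For $t\le\tau$ define
\[
T_t=t+(1-t)w_t,\qquad A_t=\langle M\rangle_t+(1-t)(\lambda w_tI-U_t).
\]
Since $0\le\lambda w_tI-U_t\le\frac\lambda2I$, we have $A_t\ge\langle M\rangle_t$. Differentiation gives
\[
\dot T_t=1-w_t+(1-t)\dot w_t\ge\tfrac34,\qquad
\dot A_t=v_t-(\lambda w_tI-U_t)+(1-t)\dot w_t\,\lambda I\ge0 .
\]
Also $\tau\le T_\tau<1$. At the time $s=T_t$, for $t\le\tau$, set
\[
(\beta_s,\alpha_s)=\frac{(1-w_t)\,(b_t,a_t)+(1-t)\dot w_t\,(0,\lambda I)}{\dot T_t},\qquad \gamma_s=\frac{\dot A_t}{\dot T_t}.
\]
For $T_\tau<s\le1$ set $\beta_s=0$ and $\alpha_s=\gamma_s=\lambda I$. Then $(\beta,\alpha)\in\Theta$ by convexity, and $0\le\gamma\le2\Lambda I$.

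Let $\theta(s)$ be the inverse of $T$ on $[0,T_\tau]$, and let $\theta(s)=\tau$ afterwards. These are bounded stopping times, continuous in $s$. So $M'_s=M_{\theta(s)}$ is a continuous martingale for $(\Fc_{\theta(s)})$. The primitives of $\beta,\alpha,\gamma$ are adapted to this filtration, and
\[
\langle M'\rangle_s\le A_{\theta(s)}\le\int_0^s\gamma .
\]
At $s=T_t$ we have $|\gamma_s-\alpha_s|\le C(w_t+h)/\dot T_t$. Together with \eqref{tau}, this gives
\begin{equation}\label{err1}
\int_0^1|\gamma-\alpha|^2+\tr\Big(\int_0^1\gamma-\langle M'\rangle_1\Big)\le C\Ec .
\end{equation}

The total weight given to $(0,\lambda I)$ in $(\beta,\alpha)$ is $1-\int_0^\tau(1-w_t)\,dt$, which is at most $C\sqrt\Ec$ by \eqref{tau}. Since $\ell$ is convex and nonnegative,
\begin{equation}\label{err2}
\Big|\int_0^1\beta-\int_0^1b\Big|\le C\sqrt\Ec,\qquad \int_0^1\ell(\beta,\alpha)\le\int_0^1\ell(b,a)+C\sqrt\Ec .
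\end{equation}
Next,
\[
|M_1-M_\tau|\le\Big|\sum_i\one_{\tau\le t_i}\Delta_iM\Big|+2\max_i\max_{t_i\le t\le t_{i+1}}|M_t-M_{t_i}| .
\]
By \eqref{ros} and Doob's inequality, $\E|M_1-M_\tau|^p\le C\E(1-\tau)^r+CL$. Let $X'=X_0+\int_0^1\beta+M'_1$. Combining this bound with \eqref{key}, \eqref{tau} and \eqref{err2}, we obtain
\begin{equation}\label{err3}
\|X'-X_N\|_p\le CL^{1/p}.
\end{equation}

\smallskip\noindent\textbf{Step 5: the diffusion.}
Apply Lemma~\ref{l:res} to $M'$ and $\gamma$, with $\Gamma=2\Lambda$. Include $X_0$ in $\omega_0$ and $(\hat\beta_i,\hat\alpha_i)$ in $\omega_{i+1}$. Using independent Brownian bridges, construct $W'$ with $\Delta_iW'=\sqrt h\,Z_{i+1}$. Take the filtration that is generated, at a time $t\in[t_i,t_{i+1})$, by $\omega_{i+1}$, $Z_0$ and the past of $W'$. By Lemma~\ref{l:res} i), $W'$ is a Brownian motion for this filtration. Define
\[
Y_0=X_0,\qquad dY_t=\hat\beta_i\,dt+\hat\alpha_i^{1/2}\,dW'_t\quad\text{on }[t_i,t_{i+1}).
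\]
This process is continuous and admissible. Jensen's inequality, \eqref{err2}, \eqref{maxent} and \eqref{key} give $\Cc^0(Y)\le\Cc^h(X)+CL^{1/p}$.

The vector $X'$ is a function of $\omega_N$, so it has a copy on the new space. For this copy,
\[
Y_1-X'=\sqrt h\sum_i(\hat\alpha_i^{1/2}-\hat\gamma_i^{1/2})Z_{i+1}+\Big(\sum_i(h\hat\gamma_i)^{1/2}Z_{i+1}-M'_1\Big).
\]
We bound the first term by \eqref{ros} and \eqref{sqrt}, and the second by Lemma~\ref{l:res} ii). Both bounds depend only on the law of $\omega_N$. By \eqref{err1}, they give
\[
\|Y_1-X'\|_p\le C\|\Ec\|_r^{1/2}\le CL^{1/p}.
\]
With \eqref{err3} and the triangle inequality for $\Wc_p$, this finishes the proof. \qed

\subsection{Proof of Lemma~\ref{l:jump} [From chains to jump diffusions]}\label{a:jump}

Steps longer than $\delta^2$ will remain jumps, and the others will become diffusion. Let
\[
n_i(x,dz)=h^{-1}\P(\Delta_iX\in dz\,|\,X_i=x),\qquad c_i=\int_{|z|\le\delta^2}zz^\top n_i(dz),\qquad \nu_i=\one_{|z|>\delta^2}\,n_i .
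\]
Then $a_i=c_i+\int zz^\top\nu_i(dz)$.

\smallskip\noindent\textbf{Step 1: only small steps contribute to the determinant.}
We work conditionally on $X_i$ and put $\xi=h^{-1/2}\Delta_iX$. A step is small exactly when $|\xi|^2\le1/\delta$. The probability $\varpi$ of a large step is therefore at most $d\Lambda\delta$. Since $H_i<\infty$, the vector $\xi$ has a density, and so $c_i$ is positive definite.

Let $g_c$ denote the density of $\Nc(0,c)$, and let $f=(1-\delta)g_{c_i}+\delta g_{I/\delta}$. The entropy of $\xi$ relative to $f$ is nonnegative, so $H_i\ge\E\log(f/g_{\bar a})(\xi)$. Bound $f$ from below by its first term on small steps, and by its second term on large steps. Since $\E[\xi^\top c_i^{-1}\xi\,\one_{|\xi|^2\le1/\delta}]=d$, we obtain
\begin{align*}
H_i\ge{}&\tfrac12\big(\tr(\bar a^{-1}a_i)-d+\log\det\bar a-(1-\varpi)\log\det c_i\big)\\
&+\log(1-\delta)+\varpi\big(1+\tfrac d2\big)\log\delta-\tfrac\delta2\tr a_i\\
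\ge{}&\tfrac{1-\varpi}2\,S(a_i,c_i)-C\delta\log(1/\delta).
\end{align*}
Consequently
\begin{equation}\label{ent}
h\sum_i\E\,\ell(b_i,a_i,c_i)\le(1+C\delta)\,\Cc^h(X)+C\delta\log(1/\delta).
\end{equation}

\smallskip\noindent\textbf{Step 2: Poissonisation and smoothing.}
Extend the chain beyond $N$ by independent steps whose coordinates are independent symmetric signs times $\sqrt{\lambda h}$. For $i\ge N$ this gives $b_i=0$, $a_i=c_i=\lambda I$ and $\nu_i=0$. Let $\Pi$ be an independent Poisson process of rate $1/h$. We have $\E|X_j-X_N|^2\le C(h|j-N|+h^2|j-N|^2)$ and $\E|\Pi_1-N|^2=N$. Hence
\begin{equation}\label{pois}
\|X_{\Pi_1}-X_N\|_2\le Ch^{1/4}\le C\delta .
\end{equation}

Let $\zeta$ be an independent vector with density $g(y)\propto e^{-|y|/\delta}$. Put $X'_t=X_{\Pi_t}+\zeta$. Its density is $\mu_t(y)=\E g(y-X_{\Pi_t})>0$. Define $(b,a,c,\nu)(t,y)$ by conditioning on $X_t'=y$:
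\[
b(t,y)\,\mu_t(y)=\E\big[b_{\Pi_t}(X_{\Pi_t})\,g(y-X_{\Pi_t})\big],
\]
and likewise for $a$, $c$ and $\nu$. Then $(b,a)\in\Theta$, $c$ is positive definite, and $a=c+\int zz^\top\nu(dz)$.

For $\psi\in C_c^2$,
\[
\frac d{dt}\mu_t(\psi)=\E\int\big(\psi(X'_t+z)-\psi(X'_t)\big)\,n_{\Pi_t}(X_{\Pi_t},dz).
\]
On $\{|z|\le\delta^2\}$ we use Taylor's formula with integral remainder. It shows that $\mu$ solves exactly the forward equation with coefficients $(b,\tilde c,\nu)$, where
\[
\tilde c(t,y)\,\mu_t(y)=\E\int_{|z|\le\delta^2}\int_0^12(1-u)\,zz^\top g(y-X_{\Pi_t}-uz)\,du\ n_{\Pi_t}(X_{\Pi_t},dz).
\]
A shift of length at most $\delta^2$ changes $g$ by a factor between $e^{-\delta}$ and $e^\delta$. Therefore $e^{-\delta}c\le\tilde c\le e^\delta c$. The matrix square root is monotone, so
\begin{equation}\label{close}
|\tilde c^{1/2}-c^{1/2}|\le C\delta .
\end{equation}

\smallskip\noindent\textbf{Step 3: the process.}
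The superposition principle gives a semi-martingale
\[
Y'_t=Y'_0+\int_0^tb\,ds+\int_0^t\tilde c^{1/2}\,dW+J_t
\]
with marginals $\mu_t$ and jump kernel $\nu$. All coefficients are evaluated at $(s,Y'_{s-})$, and $W$ is a Brownian motion. Using independent randomness at time $0$, choose $Y_0$ so that $(Y_0,Y'_0)$ has the law of $(X_0,X_0+\zeta)$. With the coefficients still evaluated along $Y'$, set
\[
Y_t=Y_0+\int_0^tb\,ds+\int_0^tc^{1/2}\,dW+J_t .
\]
The total variance of $Y$ is $a$, so $Y$ is admissible. By \eqref{close}, $\|Y_1-Y_1'\|_2\le C\delta$. With \eqref{pois}, this gives $\Wc_2(Y_1,X_N)\le C\delta$.

Finally let $\pi_i=\int_0^1\P(\Pi_t=i)\,dt=h\,\P(\Pi_1>i)$. Then $\pi_i\le h$ and $\sum_{i\ge N}\pi_i=h\,\E(\Pi_1-N)_+\le\sqrt h$. Since $Y'_t\sim X'_t$, Jensen's inequality gives
\[
\Cc^0(Y)\le\sum_{i\ge0}\pi_i\,\E\,\ell(b_i,a_i,c_i)\le h\sum_{i<N}\E\,\ell(b_i,a_i,c_i)+C\sqrt h .
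\]
The cost bound now follows from \eqref{ent}. In the same way,
\[
\Kc^0(Y)=\sum_{i<N}\pi_i\,\E\int|z|^p\nu_i(dz)\le\Kc^h(X).
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{l:cont} [Dependence on the budget]}\label{a:cont}

Let $X$ be admissible, $\theta\in(0,1]$ and $R\in(0,\infty]$. Replace $J$ by the compensated sum of the jumps $\theta z\one_{|z|\le R}$. Then add $\int e_t^{1/2}dW_t$, where $W$ is an independent Brownian motion and
\[
e_t=\int(1-\theta^2\one_{|z|\le R})\,zz^\top\nu_t(dz).
\]
The new process $X'$ has the same $(b,a)$ and a larger $c$. So it is admissible and $\Cc^0(X')\le\Cc^0(X)$. Moreover $\E|X_1'-X_1|^2\le2\E\int_0^1\tr e_t\,dt$.

Taking $R=\infty$ gives
\[
V(L)\le V(\theta^pL)\le V(L)+C\kappa\sqrt{1-\theta^2},
\]
where $\kappa$ is the $\Wc_2$-Lipschitz constant. This proves continuity on $(0,\infty)$. Taking $\theta=1$ gives $\Kc^0(X')\le d\Lambda R^{p-2}$, and $X_1'\to X_1$ in $L^2$ as $R\to\infty$ by dominated convergence. This proves continuity at $\infty$. \qed

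\subsection{Proof of Lemma~\ref{l:lat} [Concentration on a lattice]}\label{a:lat}

\textbf{Proof of i).}
We use a standard barrier argument. For $u\in[0,1]$ let $\xi_u=\ee^{-1}X^1_{1-\ee^2+\ee^2u}$. Put $m=\lfloor\xi_0\rfloor+\frac12$ and
\[
\xi'_u=\xi_u-\xi_0-u(m-\xi_0).
\]
This process starts at $0$. Its drift $\beta$ is bounded by $B+\frac12$, and its variance $\alpha$ lies in $[\lambda,\Lambda]$. Let $g(z)=(1-16z^2)_+$ and $\psi=g^3\in C^2$. Where $g>0$ we have $(g')^2=64(1-g)$, so
\[
\tfrac12\alpha\psi''+\beta\psi'\ge192\lambda g-Cg^2\ge-C'g^3=-C'\psi .
\]
It\^o's formula gives $\E\psi(\xi_1')\ge e^{-C'}$. Hence $|\xi_1-m|<\frac14$ with probability at least $e^{-C'}$. On this event $\varphi_\ee(X_1)\ge\ee/(2\pi)$. We take $\delta_0=e^{-C'}/(2\pi)$.

\smallskip\noindent\textbf{Proof of ii).}
For each $x\in\R$ there is a law $Q_x$ on $\ee\Z\cap[x-2\ee,x+2\ee]$ with mean $x$ and variance $\ee^2$. To obtain it, round $x$ without bias to a neighbouring lattice point. Then, with the appropriate probability, add an independent symmetric step $\pm\ee$.

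Fix $k\ge1$ and $0<\varsigma\le\lambda/2$, and let $n=\lceil k\ee^2/h\rceil$. Then $nh\le(k+1/\lambda)\ee^2$, which is at most $1$ once $\ee_0$ is small. Let $Y'=Y$ up to the index $N-n$. Afterwards let $Y'$ be the sum of two components, both driven by fresh randomness.
\begin{itemize}
\item The first starts at $Y_{N-n}$. At each step, each coordinate independently moves from its position $x$ to a sample of $Q_x$ with probability $(\lambda-\varsigma)h/\ee^2\le1$. Otherwise it stays where it is.
\item The second is a random walk from $0$ with steps $\Nc(0,\varsigma hI)$.
\end{itemize}
On these steps $b_i=0$ and $a_i=\lambda I$, so $Y'$ is a chain. A coordinate of the first component stays in $\ee\Z$ once it has been resampled. Hence
\[
\E\dist(Y'_N,\ee\Z^d)^2\le2d\ee^2\big(e^{-k\lambda/2}+\varsigma(k+1/\lambda)\big).
\]
Choose $k$ large and then $\varsigma$ small, so that this is at most $\delta_0^2\ee^2/4$.

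On each new step, convexity of the entropy gives $H_i\le\frac12S(\lambda I,\varsigma I)$. Also $\E|\Delta_iY'|^p\le C(h\ee^{p-2}+h^{p/2})\le Ch\ee^{p-2}$. The discarded steps had nonnegative cost, and $nh\le C\ee^2$. This gives the bounds on $\Cc^h$ and $\Kc^h$.

Finally, both $Y_N$ and $Y_N'$ differ from $Y_{N-n}$ by a vector whose conditional mean and second moment, given $\Gc_{N-n}$, are at most $C\ee^2$ in norm. Taylor's formula at $Y_{N-n}$ gives the bound for $\psi\in C_b^2$. \qed

\end{document}
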